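\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}

\begin{document}
\title{Unique reconstruction without worst-case coherence:\\ counting the outliers of a subsampled Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse problem with $r$ measurements has a Gauss--Newton Hessian $H$ of rank at most $r$. Jin, Li, Nair and Stechmann showed that a random $m\times m$ principal submatrix is well-conditioned if $m$ is a small fraction of $\Tr H/\|H\|$ and every off-diagonal entry has relative size $O((m\log r)^{-1/2})$.

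We remove the restriction on the entries. The expected number of eigenvalues of the submatrix outside a slightly enlarged Marchenko--Pastur interval is at most $Cm^2$ times the \emph{average} of $\exp(-c/|H_{ij}|)$. The bound has no logarithm and no dependence on the dimension, and it holds for a continuum of parameters. The interval is optimal, and so is the function $\exp(-c/|h|)$, up to the value of $c$. A weighted version also removes the restriction on $\Tr H/\|H\|$. The proof uses a matrix Laplace transform in which each coordinate has its own temperature.
\end{abstract}

\section{Introduction}
Suppose that $N$ parameters of a PDE are fitted by least squares to $r$ noise-free measurements. At the ground truth the Hessian of the loss is
\[
H=\Phi\Phi^\top\in\R^{N\times N},\qquad \Phi\in\R^{N\times r},
\]
where the row $\phi_i$ of $\Phi$ holds the sensitivities of the data to parameter $i$. For $N>r$ this matrix is singular. If only $m$ randomly chosen parameters are left free, the Hessian becomes a principal submatrix $H_s$. When $H_s$ is positive definite these parameters are locally unique, and $\cond(H_s)$ measures how hard they are to compute.

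\subsection{Motivation and objective}
Scale $H$ so that its average diagonal entry is $1$. Let $\ell$ and $L$ be the smallest and largest diagonal entries, and put
\[
\nu=\max_{i\ne j}|H_{ij}|,\qquad \rho=m\|H\|/\Tr H .
\]
The main theorem of Jin, Li, Nair and Stechmann \cite{JLNS} gives
\begin{equation}\label{old}
\PP\Big(\cond(H_s)\le\frac{L+\tau}{\ell-\tau}\Big)\ge1-\frac1r,
\qquad \tau=e^{1/4}\big(2\rho+12\nu\sqrt{m\log r}\big),
\end{equation}
under hypotheses that force $\rho\le\ell/187$ and $\nu^2m\log r\le\ell^2/245$.

These hypotheses are restrictive in three ways. First, one pair of nearly parallel rows makes the theorem empty, and refining a mesh produces such pairs. Second, for unit diagonal and $N\ge2r$ one always has $\nu^2\ge1/(2r)$, so $m$ is never proportional to $r$. Third, one dominant eigenvalue, or a quickly decaying spectrum, excludes every $m$. We therefore ask:
\begin{center}
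\emph{Which statistic of the entries of $H$ controls the conditioning of a random submatrix?}
\end{center}

\subsection{Strategy and main results}
We count the eigenvalues of $H_s$ that leave a prescribed interval. This count does not change when the shifted matrix is rescaled by a diagonal congruence. We can thus weight each index by its own coherence, and an average appears in place of the maximum $\nu$.

\begin{informal}[informal version of Theorem \ref{main}]
Let $H\succeq0$ have unit diagonal, and let $m\ll N$ and $\rho<1$. The expected number of eigenvalues of $H_s$ at distance more than $\varepsilon$ from $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$ is at most
\[
C_\varepsilon\,\frac{m^2}{N(N-1)}\sum_{i\ne j}\exp\Big(-\frac{c_\varepsilon}{|H_{ij}|}\Big).
\]
\end{informal}
\begin{enumerate}
\item When the bound is small, $H_s$ is well-conditioned with high probability. This can happen with $\nu=1$ and $m=0.99r$.
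\item When the bound exceeds $1$, it still limits the number of unstable directions.
\item A matching lower bound holds for a family of matrices whose entries may occupy any number of scales (Proposition \ref{sharp}).
\end{enumerate}

\subsection{Literature review}
{\bf\emph{Random submatrices.}}
The subject goes back to Bourgain and Tzafriri \cite{BT}, and \eqref{old} adapts an argument of Tropp \cite{T1}. For unit diagonal, Tropp \cite{T2} and Chr\'etien and Darses \cite{CD} obtain good conditioning when $\nu\lesssim1/\log N$ and $\rho\lesssim1/\log N$. Ruetz and Schnass \cite{RS} treat non-uniform sampling. The closest work for coherent matrices is that of Schnass \cite{Sch}. It changes the sampling law so as to reject coherent pairs, and it also needs $\rho\lesssim1/\log N$. We keep uniform sampling, assume nothing about $\nu$, and allow $\rho$ up to $1-m/N$.

{\bf\emph{Independent rows and entries.}}
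Bounds without logarithms are known for independent isotropic rows under moment assumptions on all one-dimensional marginals \cite{GLPT,Tik}. The exact edges are known under tail assumptions on all projections \cite{CT}. Apart from the covariance and the row lengths, our bound uses only the law of one scalar, the inner product of two rows. For kernel matrices, lower bounds in terms of spectral tails appear in \cite{BS}. Replacing a largest entry by a sum over all entries is inspired by the dimension-free bounds for independent entries of Lata\l a \cite{Lat} and of Lata\l a, van Handel and Youssef \cite{LvHY}.

{\bf\emph{Operator methods.}}
We view a random matrix as a multiplication operator on polynomials in the randomness and compare it with the number operator. Heidary \cite{Hei} and Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKN} use such representations to bound trace moments, by restricting to polynomials of bounded degree. In place of that restriction we differentiate a time-dependent norm, in the manner of Gross \cite{Gr}. The use of the Golden--Thompson inequality in matrix concentration is due to Ahlswede and Winter \cite{AW}. To our knowledge, the combination of these tools with coordinate-dependent temperatures is new.

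\subsection*{Organization of the paper}
Section \ref{sec:main} states the theorems and derives them from three estimates, which are proved in Section \ref{sec:details}. Section \ref{sec:ex} shows sharpness and treats decaying spectra. Appendix \ref{app} recovers \eqref{old} with smaller constants.

\section{Main results}\label{sec:main}
\subsection{Problem formulation}
Let $\phi_\omega\in\R^r$ be a family of vectors and $H(\omega,\omega')=\phi_\omega^\top\phi_{\omega'}$. We treat two sampling models together.
\begin{itemize}
\item For $2\le N<\infty$, the sequence $\omega_1,\dots,\omega_N$ is a uniformly random ordering of $[N]=\{1,\dots,N\}$. This is sampling without replacement, the model of \cite{T1} on which the proof of \eqref{old} rests.
\item For $N=\infty$, the indices $\omega_1,\omega_2,\dots$ are i.i.d.\ on any probability space, $\E|\phi_{\omega_1}|^2<\infty$, and $m/N$ means $0$. This includes sampling with replacement and importance sampling.
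\end{itemize}
For an integer $1\le m\le N$ set
\[
H_s=\big(H(\omega_i,\omega_j)\big)_{i,j\le m},\qquad
\Sigma=\E\,\phi_{\omega_1}\phi_{\omega_1}^\top,\qquad \rho=m\|\Sigma\|.
\]
When $N<\infty$ and $\Tr\Sigma=1$, this is the $\rho$ of the introduction.

For a symmetric matrix $X$, we write $X_S$ for a principal submatrix, $X_+$ for the positive part, and $\pos(X)$ for the number of positive eigenvalues. By the min--max principle, $\pos$ is monotone in the order $\preceq$, subadditive, and invariant under invertible congruence. Deleting one index lowers it by $0$ or $1$. We put $e^{-t/0}=0$ for $t>0$.

\subsection{Conditioning of the Hessian}
\begin{definition}
The \emph{collision count} of a kernel $f$ at level $t>0$ is
\[
\CC_f(t)=m^2\,\E\exp\big(-t/|f(\omega_1,\omega_2)|\big).
\]
\end{definition}
Below, $C$ is an absolute constant. The proof gives $C=10^{12}$, which we have not tried to optimize.

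\begin{theorem}\label{main}
Suppose $\ell\le H(\omega,\omega)\le L$ for all $\omega$, and $0<\rho<\ell':=(1-m/N)\ell$. For $0<\varepsilon<1$ let
\[
\theta_-=(\sqrt{\ell'}-\sqrt\rho)^2-\varepsilon L,\qquad
\theta_+=(1+\varepsilon)(\sqrt L+\sqrt\rho)^2 .
\]
Then
\[
\E\,\#\{j:\lambda_j(H_s)\notin[\theta_-,\theta_+]\}\le C\varepsilon^{-6}\,\CC_H(\varepsilon^2L/81).
\]
In particular, if $\theta_->0$, then
\[
\PP\big(\cond(H_s)\le\theta_+/\theta_-\big)\ge1-C\varepsilon^{-6}\,\CC_H(\varepsilon^2L/81).
\]
\end{theorem}

We comment on how the theorem is used. Write $h=H(\omega_1,\omega_2)$.
\begin{itemize}
\item For every $p>0$ we have $\CC_H(t)\le(p/et)^p\,m^2\,\E|h|^p$. Thus any one moment of the entries can replace the coherence, at no logarithmic cost.
\item For every $u>0$ we have $\CC_H(t)\le m^2\big(\PP(|h|>u)+e^{-t/u}\big)$. A fraction $o(m^{-2})$ of the pairs may therefore be arbitrary, if the others have size $o(1/\log m)$.
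\item Take unit rows, $\Sigma=I/r$, $N/r\to\infty$ and $m/r\to y\in(0,1)$. If $\CC_H(t)\to0$ for each $t>0$, then
\[
\cond(H_s)\le\Big(\frac{1+\sqrt y}{1-\sqrt y}\Big)^2+o(1)
\]
with probability tending to one. This covers the whole possible range of $y$ short of $1$, since $H_s$ is singular for $m>r$.
\item The case $N=\infty$ gives, for sampled kernels, the extension suggested in the conclusions of \cite{JLNS}.
\end{itemize}

Theorem \ref{main} is the case of scalar weights in the next result. It places no restriction on $\rho$ and allows exceptional diagonal entries.

\begin{theorem}\label{general}
Let $W\succeq0$ be an $r\times r$ matrix and $f(\omega,\omega')=\phi_\omega^\top W\phi_{\omega'}$. Let $\kappa,L>0$, $0\le\ell\le L$ and $0<\varepsilon<1$. Put
\[
\pi=\PP\big(f(\omega_1,\omega_1)\notin[\ell,L]\big),\qquad
\Delta=\tfrac12C\varepsilon^{-6}\,\CC_f(\varepsilon^2L/81)+4m\pi .
\]
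\begin{enumerate}
\item[(a)] If $\kappa>\|\Sigma\|$ and $W\succeq\kappa(\kappa I-\Sigma)^{-1}$, then
\[
\E\,\#\{j:\lambda_j(H_s)>(1+\varepsilon)(L+m\kappa)\}\le\Delta .
\]
\item[(b)] If $W\preceq\kappa(\kappa I+\Sigma)^{-1}$, then
\[
\E\,\#\{j:\lambda_j(H_s)<(1-m/N)\ell-m\kappa-\varepsilon L\}\le\Delta .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof ingredients}
The main estimate concerns a fixed symmetric matrix.

\begin{proposition}\label{master}
Let $A,F$ be symmetric $n\times n$ matrices, $a\in\R$, $s>0$ and $\gamma=\cosh s$. Assume that
\begin{equation}\label{block}
x^\top Ax+2\gamma\,x^\top Ay+y^\top Ay\le a|x|^2+y^\top Fy
\qquad\text{for all }x,y\in\R^n .
\end{equation}
Let $\nu_i\ge0$ satisfy $|F_{ij}|\le\sqrt{\nu_i\nu_j}$ for $i\ne j$. Let $S$ be a uniformly random $m$-subset of $[n]$ and $\delta=m/n$. For $\theta\in\R$ put $u_i=\theta-\delta a-(1-\delta)F_{ii}$. Then
\[
\E\pos(A_S-\theta I)\le2\delta e^{2s}\sum_{i=1}^n\exp(-2su_i/\nu_i),
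\]
where a summand with $u_i\le0$ is replaced by $1$.
\end{proposition}

It yields a comparison between the covariance of a family and that of a random subfamily.

\begin{lemma}\label{step}
Let $\Psi$ have rows $\psi_1,\dots,\psi_n$ of length at most $1$, and let $\nu_i=\max_{j\ne i}|\psi_i^\top\psi_j|$. Let $S$ and $\delta$ be as above. For $\beta,s,v>0$ put
\[
X=\sum_{i\in S}\psi_i\psi_i^\top-(1+\beta)\delta\,\Psi^\top\Psi,\qquad b=(1+1/\beta)\cosh^2s .
\]
Then $\E\pos\big(X-b(1+v)I\big)\le2\delta e^{2s}\sum_ie^{-2sv/\nu_i}$.
\end{lemma}

In the full population every row may have a nearly parallel partner. We therefore apply these estimates inside an intermediate sample of size comparable to $m$. For a family with $|\psi_\omega|\le1$, write $\psi_i=\psi_{\omega_i}$ and
\[
\Gamma=\E\psi_1\psi_1^\top,\qquad
\Gamma_n=\frac1n\sum_{i\le n}\psi_i\psi_i^\top,\qquad
q(t)=\E\exp\big(-t/|\psi_1^\top\psi_2|\big).
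\]
Bounding a maximum by a sum, the numbers $\nu_i$ of the first $n$ vectors satisfy
\begin{equation}\label{pairs}
\E\sum_{i\le n}e^{-t/\nu_i}\le n^2q(t).
\end{equation}

\begin{lemma}\label{cov}
For an integer $1\le n\le N$ and $0<\eta\le1$, the matrix $Z=\big(\Gamma_n-(1+\eta)\Gamma-\frac{330}{\eta n}I\big)_+$ satisfies $\E\Tr Z\le330\,n\,q(1)/\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{general}]
\emph{Reductions.} Rescaling $\phi$ and $\kappa$, we may take $L=1$. Set $\psi_\omega=W^{1/2}\phi_\omega$, so that $\Gamma=W^{1/2}\Sigma W^{1/2}$. Recall that $W\preceq D$ with $D\succ0$ implies $W^{1/2}D^{-1}W^{1/2}\preceq I$. Inverting the hypothesis in (a), and using this fact in (b), we get
\begin{equation}\label{hyp}
\text{(a)}\quad I+\Gamma/\kappa\preceq W,\qquad\qquad
\text{(b)}\quad W+\Gamma/\kappa\preceq I .
\end{equation}
Only \eqref{hyp} is used below. Replace $\phi_\omega$ by $0$ whenever $f(\omega,\omega)\notin[\ell,1]$. This preserves \eqref{hyp} and does not increase $\CC_f$. By interlacing, it lowers either expected count by at most $m\pi$. Now $|\psi_\omega|\le1$ always, and $\PP(|\psi_1|^2<\ell)\le\pi$.

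Choose
\[
\eta=\varepsilon/9,\quad K=\lceil330\eta^{-3}\rceil,\quad n=\min(Km,N),\quad
\delta=m/n,\quad \kappa'=\max(\kappa,\eta/m).
\]
Then \eqref{hyp} also holds with $\kappa'$. Since $4K^2\le\frac12C\varepsilon^{-6}$, it suffices to bound each expected count by
\begin{equation}\label{goal}
4K^2m^2q(\eta^2)+3m\pi .
\end{equation}
With $Z$ from Lemma \ref{cov} we have
\begin{equation}\label{first}
\Gamma_n/\kappa'\preceq(1+\eta)\Gamma/\kappa'+\eta I+Z/\kappa' .
\end{equation}
Indeed, $330/(\eta n\kappa')\le\eta$ if $n=Km$, and $\Gamma_n=\Gamma$ if $n=N$.

By exchangeability we may draw $\omega_1,\dots,\omega_n$ first and then form $H_s$ from an independent uniform $m$-subset $S\subseteq[n]$. Let $\Psi$ have rows $\psi_1,\dots,\psi_n$, let $G=\Psi\Psi^\top$, and let $\nu_i=\max_{j\ne i}|G_{ij}|$. We use $s=\eta$ throughout, so $2e^{2s}\le3$ and $\gamma^2-1\le2\eta^2$.

\emph{Part (a).} Put $\theta=1+m\kappa'$ and take $\beta=1/(m\kappa')$, $v=\eta$ in Lemma \ref{step}. Then
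\[
\sum_{i\in S}\psi_i\psi_i^\top=X+\theta\,\Gamma_n/\kappa',\qquad
b(1+v)=\theta\gamma^2(1+\eta)\le\theta(1+3\eta).
\]
Here $W$ is invertible. So the number of eigenvalues of $H_s$ above $(1+5\eta)\theta$ equals the number of positive eigenvalues of the left side of
\[
\sum_{i\in S}\psi_i\psi_i^\top-(1+5\eta)\theta W
\preceq\big(X-b(1+v)I\big)+\theta\big(Z/\kappa'-\eta I\big).
\]
This inequality follows from \eqref{hyp} and \eqref{first}. The last term has at most $\Tr Z/(\kappa'\eta)\le m\Tr Z/\eta^2$ positive eigenvalues. By Lemmas \ref{step} and \ref{cov} and by \eqref{pairs}, the expected count is at most
\[
3mn\,q(2\eta^2)+330\,mn\,q(1)/\eta^3,
\]
which is below \eqref{goal}. Finally, $(1+5\eta)\theta\le(1+5\eta)(1+\eta)(1+m\kappa)\le(1+\varepsilon)(1+m\kappa)$.

\emph{Part (b).} Let $\theta_0=(1-m/N)\ell-m\kappa-9\eta$. We may assume $m\kappa\le1$, since otherwise $\theta_0<0$. Put
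\[
a=(1+\eta)n\kappa',\qquad V=\frac{Z}{(1+\eta)^2\kappa'},\qquad T=(1+\eta)^2(I+V).
\]
By \eqref{hyp} and \eqref{first},
\begin{equation}\label{dom}
\Psi^\top\Psi/a+W\preceq(1+\eta)(I+V)=T/(1+\eta).
\end{equation}
Hence $D=T-\Psi^\top\Psi/a$ is positive definite and $D\succeq W$. It follows that
\[
\widehat H:=\Psi D^{-1}\Psi^\top\preceq\big(H(\omega_i,\omega_j)\big)_{i,j\le n},
\]
so it is enough to count the eigenvalues of $\widehat H_S$ below $\theta_0$.

Let $G'=\Psi T^{-1}\Psi^\top$. Then $0\preceq G'\preceq\frac a{1+\eta}I$ by \eqref{dom}, and $\widehat H=G'(I-G'/a)^{-1}$. Corresponding eigenvalues $g$ of $G'$ and $h$ of $\widehat H$ satisfy $ah/(a+h)=g$ and $h/a\le1/\eta$. Therefore, for real $x,y$,
\[
(a+h)x^2+2\gamma hxy+hy^2\ge\Big(h-\frac{\gamma^2h^2}{a+h}\Big)y^2
=g\Big(1-(\gamma^2-1)\frac ha\Big)y^2\ge(1-2\eta)gy^2 .
\]
So \eqref{block} holds with $A=-\widehat H$ and $F=-(1-2\eta)G'$. We can write
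\[
F=-c\,(G-Q),\qquad c=\frac{1-2\eta}{(1+\eta)^2}\in[1-4\eta,1],\qquad
Q=\Psi V(I+V)^{-1}\Psi^\top\succeq0 .
\]
By \eqref{dom}, $\Tr Q\le a(1+\eta)\Tr V=n\Tr Z$. For $i\ne j$,
\[
|F_{ij}|\le\sqrt{\nu_i\nu_j}+\sqrt{Q_{ii}Q_{jj}}\le\sqrt{(\nu_i+Q_{ii})(\nu_j+Q_{jj})}.
\]
Apply Proposition \ref{master} with the weights $\nu_i+Q_{ii}$ and with $\theta=-\theta_0$. We have $\delta a\le m\kappa+2\eta$. Since $\delta\le m/N+\eta$, we also have $(1-\delta)c\ell\ge(1-m/N)\ell-5\eta$. Thus $u_i\ge2\eta-Q_{ii}$ whenever $G_{ii}\ge\ell$. If moreover $Q_{ii}\le\eta$, the $i$-th summand is at most
\[
\exp\Big(-\frac{2\eta^2}{\nu_i+Q_{ii}}\Big)\le e^{-\eta^2/\nu_i}+e^{-\eta^2/Q_{ii}}
\le e^{-\eta^2/\nu_i}+\frac{Q_{ii}}{\eta^2}.
\]
Every summand is at most $1$. So in all cases it is at most $\mathbf 1_{\{G_{ii}<\ell\}}+e^{-\eta^2/\nu_i}+Q_{ii}/\eta^2$. By \eqref{pairs} and Lemma \ref{cov}, the expected count is at most
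\[
3\delta\big(n\pi+n^2q(\eta^2)+330\,n^2q(1)/\eta^3\big)\le3m\pi+3(K+K^2)m^2q(\eta^2),
\]
which is below \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{general} with $W=wI$ and with the diagonal bounds $w\ell,wL$. Then $\pi=0$ and $\CC_f(wt)=\CC_H(t)$. In (a) take
\[
m\kappa=\sqrt{\rho L}+\rho,\qquad w=\frac\kappa{\kappa-\|\Sigma\|}=1+\sqrt{\rho/L},
\]
so that $wL+m\kappa=(\sqrt L+\sqrt\rho)^2$. In (b) take
\[
m\kappa=\sqrt{\rho\ell'}-\rho,\qquad w=\frac\kappa{\kappa+\|\Sigma\|}=1-\sqrt{\rho/\ell'},
\]
so that $w\ell'-m\kappa=(\sqrt{\ell'}-\sqrt\rho)^2$ and $w\le1$. Adding the two counts gives the first claim. The second follows from Markov's inequality.
\end{proof}

\section{Details of the proofs}\label{sec:details}
\subsection{Counting bound, Proposition \ref{master}}
We use two classical facts. The Golden--Thompson inequality \cite[Section IX.3]{Bh} states that $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for symmetric $X,Y$. A binomial variable with integer mean $m$ has median $m$ \cite{KB}.

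\begin{proof}[Proof of Proposition \ref{master}]
If $\delta=1$, the claim follows from $A\preceq aI$, which is \eqref{block} with $y=0$. So let $\delta<1$. It suffices to prove the bound for positive $\nu_i$ and without replacing any summand. Indeed, the hypothesis survives any increase of the $\nu_i$. We may therefore let $\nu_i\to\infty$ where $u_i\le0$, and reach the remaining zero weights as a limit.

\emph{Step 1: independent selectors.} Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables of mean $\delta$. Put $S'=\{i:\xi_i=1\}$ and $R=\diag(\xi_i)$. The count $\pos(A_S-\theta I)$ is nondecreasing in the set $S$, and $\PP(|S'|\ge m)\ge1/2$. Conditioning on $|S'|$ gives
\[
\E\pos(A_S-\theta I)\le2\,\E\pos(A_{S'}-\theta I).
\]

\emph{Step 2: temperatures.} Define
\[
\Lambda=\diag(s/\nu_i),\qquad \Theta=\delta aI+(1-\delta)\diag(F),\qquad
B=\Lambda^{1/2}(A-\Theta)\Lambda^{1/2}.
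\]
Then $\Lambda^{1/2}(A-\theta I)\Lambda^{1/2}=B-U$ with $U=\diag(su_i/\nu_i)$. By congruence and Golden--Thompson,
\[
\pos(A_{S'}-\theta I)\le\Tr\exp(2B_{S'}-2U_{S'})
\le\sum_{k=1}^ne^{-2su_k/\nu_k}\,\xi_k\,(e^{2RBR})_{kk}.
\]
It remains to prove that, for each $k$,
\begin{equation}\label{laplace}
\E\,\xi_k(e^{2RBR})_{kk}\le\delta e^{2s}.
\end{equation}

\emph{Step 3: two projections.} We work in the finite-dimensional space of $\R^n$-valued functions of $\xi$, with $\langle x,y\rangle=\E\,x^\top y$. It has the orthonormal basis $\chi_Je_i$, where $J\subseteq[n]$ and
\[
\chi_J=\prod_{j\in J}\frac{\xi_j-\delta}{\sqrt{\delta(1-\delta)}} .
\]
Define the number operator $\NN$ and an orthogonal projection $P$ by
\[
\NN(\chi_Je_i)=|J|\chi_Je_i,\qquad P(\chi_Je_i)=\mathbf 1_{\{i\in J\}}\chi_Je_i .
\]
Deterministic matrices commute with $\NN$. Multiplication by $R$ is a second orthogonal projection.

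Let $\E_j$ denote averaging over $\xi_j$. On the $i$-th component, $P$ acts as $I-\E_i$, and $\NN-P$ acts as $\sum_{j\ne i}(I-\E_j)$. Hence $\NN-P$ commutes with $R$, and
\begin{equation}\label{conj}
e^{\sigma\NN}Re^{-\sigma\NN}=e^{\sigma P}Re^{-\sigma P}\qquad(\sigma\in\R).
\end{equation}
Suppose $Rw=w$. Then $w_i=\xi_iz_i$, where $z_i$ does not depend on $\xi_i$. The functions $x=(I-P)w$ and $y=Pw$ have components $x_i=\delta z_i$ and $y_i=(\xi_i-\delta)z_i$. Consequently
\begin{equation}\label{angles}
Rx=\delta w,\quad Ry=(1-\delta)w,\quad \E x_iy_i=0,\quad
\E x_i^2=\delta\,\E w_i^2,\quad \E y_i^2=(1-\delta)\E w_i^2 .
\end{equation}
We claim that, for $0\le\sigma\le s$,
\begin{equation}\label{form}
\langle x,Bx\rangle+2\cosh\sigma\,\langle x,By\rangle+\langle y,By\rangle\le s\langle y,\NN y\rangle .
\end{equation}
Put $\tilde x=\Lambda^{1/2}x$ and $\tilde y=\Lambda^{1/2}y$. Using \eqref{block} with both signs of $x$ shows that it remains true with $\cosh\sigma\le\gamma$ in place of $\gamma$. So the terms of \eqref{form} that involve $A$ sum to at most $a\langle\tilde x,\tilde x\rangle+\langle\tilde y,F\tilde y\rangle$. By \eqref{angles}, the terms that involve $\Theta$ sum to
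\[
-\sum_i\Lambda_{ii}\Theta_{ii}\,\E w_i^2=-a\langle\tilde x,\tilde x\rangle-\langle\tilde y,\diag(F)\tilde y\rangle .
\]
The left side of \eqref{form} is thus at most $\langle y,F^\circ y\rangle$, where $F^\circ=\Lambda^{1/2}(F-\diag F)\Lambda^{1/2}$ has entries bounded by $s$ in absolute value. Since $Py=y$, we have $y=\sum_J\chi_Jy_J$ with $y_J\in\R^n$ supported on $J$. Therefore
\[
\langle y,F^\circ y\rangle=\sum_Jy_J^\top F^\circ y_J\le\sum_Js|J|\,|y_J|^2=s\langle y,\NN y\rangle,
\]
which proves \eqref{form}.

\emph{Step 4: a decreasing norm.} For $0\le t\le1$ put
\[
v_t=e^{tRBR}\xi_ke_k,\qquad \sigma=s(1-t),\qquad g_t=e^{\sigma\NN}v_t .
\]
Then $Rv_t=v_t$ and $\frac d{dt}v_t=RBv_t$. The function $w=e^{\sigma(\NN-P)}v_t$ satisfies $Rw=w$. With $x,y$ as in Step 3, we have $g_t=x+e^\sigma y$. By \eqref{conj},
\[
\frac12\frac d{dt}\langle g_t,g_t\rangle=-s\langle g_t,\NN g_t\rangle+\langle e^{-\sigma P}Re^{\sigma P}g_t,\,Bg_t\rangle .
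\]
By \eqref{angles},
\[
e^{-\sigma P}Re^{\sigma P}g_t=\zeta\,(x+e^{-\sigma}y),\qquad \zeta=\delta+(1-\delta)e^{2\sigma}\le e^{2\sigma}.
\]
So the last inner product in the derivative is $\zeta$ times the left side of \eqref{form}. It is at most $se^{2\sigma}\langle y,\NN y\rangle\le s\langle g_t,\NN g_t\rangle$, because $P$ commutes with $\NN\succeq0$. Hence $\langle g_t,g_t\rangle$ is nonincreasing, and
\[
\E\,\xi_k(e^{2RBR})_{kk}=\langle g_1,g_1\rangle\le\langle g_0,g_0\rangle=\delta^2+\delta(1-\delta)e^{2s}\le\delta e^{2s}.
\]
This is \eqref{laplace}.
\end{proof}

\subsection{One sampling step, Lemma \ref{step}}
\begin{proof}[Proof of Lemma \ref{step}]
Put $\alpha=(1+\beta)\delta$, $d=b(1+v)$, $D=\alpha\Psi^\top\Psi+dI$ and $A=\Psi D^{-1}\Psi^\top$. The matrices $A_S$ and $D^{-1/2}\big(\sum_{i\in S}\psi_i\psi_i^\top\big)D^{-1/2}$ have the same nonzero eigenvalues. Hence $\pos(X-dI)=\pos(A_S-I)$.

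For any vector $z$, the Cauchy--Schwarz inequality gives
\[
\big(z^\top\Psi^\top(x+\gamma y)\big)^2\le(z^\top Dz)\big(|x|^2/\alpha+\gamma^2|\Psi^\top y|^2/d\big).
\]
Maximizing over $z$ shows that $(x+\gamma y)^\top A(x+\gamma y)$ is at most the last factor. Since $A\succeq0$ and $\gamma\ge1$, \eqref{block} holds with $a=1/\alpha$ and $F=\gamma^2\Psi\Psi^\top/d$. Apply Proposition \ref{master} with $\theta=1$ and the weights $\gamma^2\nu_i/d$. The claim follows from
\[
u_i\ge\frac\beta{1+\beta}-\frac{\gamma^2}d=\frac{v\gamma^2}d .\qedhere
\]
\end{proof}

\subsection{Covariance bound, Lemma \ref{cov}}
\begin{proof}[Proof of Lemma \ref{cov}]
We double the sample size repeatedly. For $j\ge0$ put
\[
n_j=\min(2^jn,N),\quad \beta_j=\frac\eta8\Big(\frac34\Big)^j,\quad v_j=1+2j,\quad
b_j=(1+1/\beta_j)\cosh^2\tfrac12 .
\]
All sums below run over the $j$ with $n_j<N$. For these $j$ let
\[
Z_j=\Big(\Gamma_{n_j}-(1+\beta_j)\Gamma_{n_{j+1}}-\frac{b_j(1+v_j)}{n_j}I\Big)_+ .
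\]
By exchangeability, Lemma \ref{step} with $s=1/2$ applies to the first $n_j$ vectors among the first $n_{j+1}$. We integrate its bound, using
\[
\Tr\big(X-b(1+v_j)I\big)_+=b\int_{v_j}^\infty\pos\big(X-b(1+v)I\big)\,dv .
\]
All inner products are bounded by $1$. So $\int_{v_j}^\infty e^{-v/\nu_i}dv\le e^{-v_j/\nu_i}$ and $q(v_j)\le e^{-2j}q(1)$. With \eqref{pairs} this gives
\[
\E\Tr Z_j\le2e\,b_jn_{j+1}q(v_j)\le4e\,b_j(2/e^2)^j\,n\,q(1).
\]
Let $p_j=\prod_{i<j}(1+\beta_i)$. Then $p_j\le e^{\eta/2}\le1+\eta$, and
\[
p_jb_j=\frac{p_{j+1}\cosh^2\frac12}{\beta_j}\le\frac{18}\eta\Big(\frac43\Big)^j .
\]
Now iterate the inequality $\Gamma_{n_j}\preceq(1+\beta_j)\Gamma_{n_{j+1}}+b_j(1+v_j)I/n_j+Z_j$. If $N<\infty$, the iteration ends at $\Gamma_N=\Gamma$. If $N=\infty$, then $\Gamma_{n_j}\to\Gamma$ almost surely by the law of large numbers. In both cases
\[
\Gamma_n\preceq(1+\eta)\Gamma+\sum_j\frac{p_jb_j(1+v_j)}{n_j}I+\sum_jp_jZ_j .
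\]
The scalar sum is at most $\frac{18}{\eta n}\sum_j(2/3)^j(2+2j)\le\frac{324}{\eta n}$. The matrix sum is positive semidefinite, with expected trace at most
\[
\frac{72e\,n\,q(1)}\eta\sum_{j\ge0}\Big(\frac8{3e^2}\Big)^j\le\frac{330\,n\,q(1)}\eta .
\]
In particular it converges almost surely. By monotonicity of eigenvalues, its trace is at least $\Tr Z$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Sharpness}
The interval in Theorem \ref{main} cannot be shortened. Take i.i.d.\ rows uniform on the unit sphere of $\R^r$, with $m/r\to y\in(0,1)$. Then $\E|H(\omega_1,\omega_2)|^6\le15r^{-3}$, so $\CC_H(t)\to0$ for every $t$. By the Marchenko--Pastur law \cite{MP}, the eigenvalues of $H_s$ fill $[(1-\sqrt y)^2,(1+\sqrt y)^2]$.

The collision count cannot be reduced either. We use block matrices, which are the usual test case in random paving; see \cite{T3} and its references.

\begin{proposition}\label{sharp}
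Let $N=4m$. Let $H$ have unit diagonal and any collection of disjoint blocks of sizes in $[2,m/2]$. Let the off-diagonal entries equal $-1/(k-1)$ inside a block of size $k$, and $0$ elsewhere. Then $H\succeq0$ and, for absolute constants $c',C'>0$,
\[
\CC_H(4)\le\E\dim\ker H_s\le C'\,\CC_H(c'),\qquad
\PP(H_s\text{ is singular})\ge\frac{\CC_H(4)}{1+\CC_H(4)} .
\]
\end{proposition}
\begin{proof}
A block of size $k$ has eigenvalues $0$ and $k/(k-1)$. So $H\succeq0$ and $\rho\le1/2$, while $\ell'=3/4$. Theorem \ref{main} with $\varepsilon=1/50$ has $\theta_->0$ and gives the upper bound.

Let $Y$ be the number of completely sampled blocks, so that $\dim\ker H_s\ge Y$. A block of size $k$ is completely sampled with probability $\prod_{i=0}^{k-1}\frac{m-i}{N-i}\ge8^{-k}$. Its contribution to $\CC_H(4)$ is
\[
\frac{m^2k(k-1)}{N(N-1)}e^{-4(k-1)}\le\tfrac18e^{-3(k-1)}\le8^{-k}.
\]
Thus $\E Y\ge\CC_H(4)$. The factors $\frac{m-i}{N-i}$ decrease in $i$, so the events for distinct blocks are negatively correlated. Hence $\E Y^2\le\E Y+(\E Y)^2$, and Cauchy--Schwarz gives $\PP(Y\ge1)\ge\E Y/(1+\E Y)$.
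\end{proof}

\subsection{Hessians with decaying spectrum}
Ill-posed problems have $\rho\gg1$, where \eqref{old} does not apply. Order the eigenvalues of $\Sigma$ decreasingly and write $\mathcal T(k)=\sum_{j>k}\lambda_j(\Sigma)$.

\begin{corollary}
Let $m\le N/2$, $b\ge1$ and $\kappa>0$. Put $g(\omega,\omega')=\phi_\omega^\top(\Sigma+\kappa I)^{-1}\phi_{\omega'}/(4m)$, and suppose $1\le g(\omega,\omega)\le b$ for all $\omega$. Then
\[
\PP\Big(\lambda_{\min}(H_s)\ge\frac{\mathcal T(8bm)}{16b}\Big)\ge1-C(8b)^6\,\CC_g\Big(\frac1{5184\,b}\Big).
\]
Conversely, every $H$ satisfies $\E\lambda_{\min}(H_s)\le2\mathcal T(m/2)$.
\end{corollary}
\begin{proof}
Use Theorem \ref{general}(b) with $W=\kappa(\kappa I+\Sigma)^{-1}$, $\ell=4m\kappa$, $L=4bm\kappa$ and $\varepsilon=1/(8b)$. The threshold there is at least $m\kappa/2$. Averaging the diagonal of $g$ gives $\sum_j\lambda_j/(\lambda_j+\kappa)\le4bm$, where $\lambda_j=\lambda_j(\Sigma)$. So at most $8bm$ of the $\lambda_j$ are at least $\kappa$, and the others sum to at most $8bm\kappa$. Thus $m\kappa/2\ge\mathcal T(8bm)/(16b)$.

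For the converse, consider the $z\in\R^m$ for which $\sum_iz_i\phi_{\omega_i}$ is orthogonal to the top $\min(r,\lfloor m/2\rfloor)$ eigenvectors of $\Sigma$. They form a subspace of dimension at least $m/2$. On it, the quadratic form of $H_s$ agrees with that of the Gram matrix of the rows projected off these eigenvectors. That Gram matrix has expected trace $m\mathcal T(m/2)$. Averaging over an orthonormal basis of the subspace gives the claim.
\end{proof}
For example, let $\lambda_j(\Sigma)\asymp j^{-\alpha}$ with $\alpha>1$, let $b$ be fixed, and let $r\ge16bm$. Then both bounds have order $m^{1-\alpha}$.

\section{Conclusions}
The outliers of a subsampled Hessian are controlled by an average over pairs of parameters, whatever its largest entry and whatever the size of the mesh. When this average is small, the condition number obeys the Marchenko--Pastur bound, and for a flat spectrum almost $r$ parameters are locally identifiable from $r$ measurements.

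We do not claim that the powers of $\varepsilon$ are optimal, and the constant $C$ is too large for numerical use. Proposition \ref{master} has small constants and is better suited to a given finite matrix. Estimating the collision count for specific PDE models remains to be done.

\appendix
\section{Recovering the bound of Jin, Li, Nair and Stechmann}\label{app}
\begin{proposition}
Let $m\le r\le N<\infty$, $M=H-\diag(H)$ and $\nu=\max_{i,j}|M_{ij}|$. For a uniform $m$-subset $S$,
\[
\PP\Big(\|M_S\|>\frac mN\|H\|+12\nu\sqrt{m\log r}\Big)\le\frac1r .
\]
By Weyl's inequality, \eqref{old} therefore holds with the smaller value $\tau=\rho+12\nu\sqrt{m\log r}$, whenever this value is below $\ell$.
\end{proposition}
\begin{proof}
We may assume $r\ge2$ and $\nu>0$. Since $\|M_S\|\le m\nu$, we may also assume $m\ge\log r$. Note that $\|M\|\le\|H\|$, because $-\diag(H)\preceq M\preceq H$.

Let $s=1/2$ and $b>0$. Then \eqref{block} holds with $A=\pm M$, $a=\|H\|+b$ and $F=A+\gamma^2A^2/b$. Put $w=\gamma^2N\nu^2/b$. We have $F_{ii}\le w$ and $|F_{ij}|\le\nu+w$. Take $p=\log(4emr)$ and $\theta=\delta a+w+(\nu+w)p$. For each sign, Proposition \ref{master} bounds the probability of an eigenvalue above $\theta$ by $2em\,e^{-p}=1/(2r)$. Optimizing $b$ gives
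\[
\theta=\delta\|H\|+\nu p+2\gamma\nu\sqrt{m(1+p)} .
\]
Finally, $p\le5.5\log r\le5.5\sqrt{m\log r}$, $1+p\le7\log r$, and $2\gamma\sqrt7\le6$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{BKN} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
\bibitem{BS} D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BT} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 1987.
\bibitem{CT} D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. arXiv:1509.02231.
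\bibitem{CD} S. Chr\'etien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. \emph{Statist. Probab. Lett.} 82, 2012.
\bibitem{Gr} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{GLPT} O. Gu\'edon, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. arXiv:1509.02322.
\bibitem{Hei} D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
\bibitem{JLNS} R. Jin, Q. Li, A. Nair and S. Stechmann. Unique reconstruction for discretized inverse problems: a random sketching approach via subsampling. arXiv:2403.05935.
\bibitem{KB} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 1980.
\bibitem{Lat} R. Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 2005.
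\bibitem{LvHY} R. Lata\l a, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214, 2018.
\bibitem{MP} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 1967.
\bibitem{RS} S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.
\bibitem{Sch} K. Schnass. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323.
\bibitem{Tik} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. arXiv:1606.03557.
\bibitem{T1} J. A. Tropp. On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.} 25, 2008.
\bibitem{T2} J. A. Tropp. Norms of random submatrices and sparse approximation. \emph{C. R. Math. Acad. Sci. Paris} 346, 2008.
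\bibitem{T3} J. A. Tropp. The random paving property for uniformly bounded matrices. \emph{Studia Math.} 185, 2008.
\end{thebibliography}
\end{document}
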